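# Optimality of Gaussian exploration in mean-variance portfolio allocation via one completed square

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Wang (2019), which solves the entropy-regularized mean-variance (MV) problem with $d$ risky assets. The second moment of wealth obeys a linear ordinary differential equation whose forcing term is the mean of a square. Reading this square as the exponent of a Gaussian density, we write the cost of every admissible control as a constant plus a relative entropy. The optimal value, the optimal policy and its uniqueness all follow from this identity. The proof uses no Hamilton-Jacobi-Bellman (HJB) equation, no Itô formula and no stopping times. We also correct two constants that are misprinted in the original statement for $d\ge2$.

## 1 Introduction

Reinforcement learning (RL) methods for portfolio allocation draw their trades at random in order to explore the market. The exploratory control framework of [1] models this by letting the investor choose a density of portfolios at each time and rewarding its entropy. For the MV criterion ([2], [3]), the best density is Gaussian, with a variance that decreases over time. This was obtained for one risky asset by Wang and Zhou [4], and for $d$ assets by Wang [5, Theorem 1]. The learning algorithms of both papers are built on it.

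The established proof works backward from a value function. One minimizes a Hamiltonian over densities, substitutes the minimizer into the HJB equation, and solves the resulting nonlinear partial differential equation. One then verifies the solution by Itô's formula, localization and a passage to the limit. Both [4] and [5] leave this last stage to be adapted from an infinite-horizon result, Theorem 4 of [1].

In this paper we compute the cost of an arbitrary control directly. The computation is a chain of equalities, based on the Itô isometry and an integrating factor, and the value function is its output. Optimality then reduces to $\ln r\le r-1$. Beyond basic integration theory, the only other result we use is the existence and uniqueness theorem for Lipschitz stochastic differential equations (SDEs). We keep the whole admissible class of [5], including non-Markovian and non-Gaussian controls, and we show in addition that the optimizer is unique in this class.

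## 2 Notations & Background

### 2.1 The classical MV problem

Vectors are columns, a prime denotes transposition, and $|\cdot|$ is the Euclidean norm. Fix a horizon $T>0$, an invertible volatility matrix $\sigma\in\mathbb R^{d\times d}$ and a market price of risk $\rho\in\mathbb R^d$. If the discounted amounts $u\in\mathbb R^d$ are held in the risky assets, discounted wealth has drift $\rho'\sigma u$ and variance rate $|\sigma u|^2$.

The MV investor starts from $x_0$ and minimizes the variance of terminal wealth $X_T$ subject to $\mathbb E[X_T]=z$. With a Lagrange multiplier $w\in\mathbb R$, the objective becomes $\mathbb E[(X_T-w)^2]-(w-z)^2$.

### 2.2 The exploratory MV problem

Let $B$ be a one-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. A control started at $(s,x)\in[0,T]\times\mathbb R$ is a process $\pi=\{\pi_t,\ s\le t\le T\}$ of probability densities on $\mathbb R^d$. Its wealth starts at $X^\pi_s=x$ and follows

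$$
dX^\pi_t=b_t\,dt+\sqrt{q_t}\,dB_t,\qquad
b_t:=\int_{\mathbb R^d}\rho'\sigma u\,\pi_t(u)\,du,\qquad
q_t:=\int_{\mathbb R^d}|\sigma u|^2\pi_t(u)\,du. \tag{1}
$$

For an exploration weight $\lambda>0$, its cost is

$$
J(s,x;\pi):=\mathbb E\left[(X^\pi_T-w)^2+\lambda\int_s^T\!\!\int_{\mathbb R^d}\pi_t(u)\ln\pi_t(u)\,du\,dt\right]-(w-z)^2. \tag{2}
$$

The optimal value function $V(s,x;w)$ is the infimum of (2) over the admissible class $\mathcal A(s,x)$ of [5], recalled in Appendix A. Apart from measurability, admissibility means that the random variable in (2) is integrable and that

$$
\mathbb E\int_s^Tq_t\,dt<\infty. \tag{3}
$$

We abbreviate

$$
k:=\rho'\rho,\qquad a_t:=e^{-k(T-t)},
$$

and write $\mathcal N(u\,|\,\beta,\Sigma)$ for the Gaussian density with mean $\beta$ and covariance $\Sigma$. In the product $\pi\lambda$, the letter $\pi$ is the usual constant.

The relative entropy of a density $f$ with respect to a density $g>0$ is $D(f\|g):=\int f\ln(f/g)\,du$, where $0\ln0=0$. From $\ln r\le r-1$ we get $f\ln(f/g)\ge f-g$, with equality only where $f=g$. Integration gives Gibbs' inequality:

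$$
D(f\|g)\ge0,\quad\text{with equality if and only if } f=g \text{ a.e.} \tag{4}
$$

## 3 Optimality of Gaussian Exploration

Fix $w$, an initial pair $(s,x)$ and any $\pi\in\mathcal A(s,x)$. Put $Y_t:=X^\pi_t-w$.

**The second moment.** Write $Y=A+M$, where $A_t:=x-w+\int_s^tb_r\,dr$ and $M_t:=\int_s^t\sqrt{q_r}\,dB_r$. By (3) and $b_t^2\le kq_t$, both processes are bounded in $L^2$, and $M$ is a martingale. The ordinary chain rule, the martingale property and the Itô isometry give, respectively,

$$
\mathbb E[A_t^2]=(x-w)^2+2\int_s^t\mathbb E[b_rA_r]\,dr,\qquad
\mathbb E[A_tM_t]=\int_s^t\mathbb E[b_rM_r]\,dr,\qquad
\mathbb E[M_t^2]=\int_s^t\mathbb E[q_r]\,dr.
$$

Hence $m(t):=\mathbb E[Y_t^2]$ is absolutely continuous, and $\dot m(t)=\mathbb E[2b_tY_t+q_t]$ for a.e. $t$. Adding $km(t)$ completes a square:

$$
\dot m(t)+km(t)=\mathbb E\int_{\mathbb R^d}|\sigma u+\rho Y_t|^2\,\pi_t(u)\,du.
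$$

We multiply by the integrating factor $a_t$ and integrate, obtaining

$$
\mathbb E[Y_T^2]=a_s(x-w)^2+\mathbb E\int_s^T\!\!\int_{\mathbb R^d}a_t|\sigma u+\rho Y_t|^2\,\pi_t(u)\,du\,dt<\infty. \tag{5}
$$

**The square as a Gaussian exponent.** For $(t,y)\in[0,T]\times\mathbb R$, define the Gaussian density

$$
\boldsymbol\pi^*(u;t,y,w):=\exp\left(\frac{c_t-a_t|\sigma u+\rho(y-w)|^2}{\lambda}\right). \tag{6}
$$

The normalization is $e^{-c_t/\lambda}=(\pi\lambda/a_t)^{d/2}\det(\sigma'\sigma)^{-1/2}$, that is,

$$
c_t=\frac\lambda2\ln\frac{\det(\sigma'\sigma)}{(\pi\lambda)^d}-\frac{\lambda dk}{2}(T-t).
$$

It does not depend on $y$, because changing $y$ only translates the density.

Let $g_t:=\boldsymbol\pi^*(\cdot\,;t,X^\pi_t,w)$. By (6), the integrand in (5) equals $(c_t-\lambda\ln g_t)\,\pi_t$. Adding the entropy term of (2) therefore gives

$$
\boxed{\;J(s,x;\pi)=a_s(x-w)^2+\int_s^Tc_t\,dt-(w-z)^2+\lambda\,\mathbb E\int_s^TD(\pi_t\|g_t)\,dt.\;} \tag{7}
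$$

The integrals may be combined in this way. Indeed, with respect to $du\,dt\,d\mathbb P$, the function $\pi_t\ln g_t$ is integrable by (5), and $\pi_t\ln(\pi_t/g_t)$ is bounded below by the integrable function $-g_t$.

Only the last term of (7) depends on the control. It is nonnegative, and it vanishes exactly when the control follows the feedback (6). This leads to the theorem.

**Theorem 1** ([5, Theorem 1], with two constants corrected). *For every $w\in\mathbb R$ and $(t,x)\in[0,T]\times\mathbb R$,*

$$
\begin{aligned}
V(t,x;w)={}&(x-w)^2e^{-\rho'\rho(T-t)}+\frac{\lambda d}{4}\rho'\rho\,(T^2-t^2)\\
&-\frac{\lambda d}{2}\left(\rho'\rho\,T-\frac1d\ln\frac{\det(\sigma'\sigma)}{(\pi\lambda)^d}\right)(T-t)-(w-z)^2.
\end{aligned} \tag{8}
$$

*The feedback control*

$$
\boldsymbol\pi^*(u;t,x,w)=\mathcal N\left(u\,\Big|-\sigma^{-1}\rho\,(x-w),\ \frac\lambda2e^{\rho'\rho(T-t)}(\sigma'\sigma)^{-1}\right) \tag{9}
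$$

*is admissible. From every initial pair it generates an optimal control, which is unique up to $du\,dt\,d\mathbb P$-null sets. The optimal wealth from $(0,x_0)$ is the unique strong solution of*

$$
dX^*_t=-\rho'\rho\,(X^*_t-w)\,dt+\left(\rho'\rho\,(X^*_t-w)^2+\frac{\lambda d}{2}e^{\rho'\rho(T-t)}\right)^{1/2}dB_t \tag{10}
$$

*with $X^*_0=x_0$. If $\rho\neq0$, then $\mathbb E[X^*_T]=z$ holds if and only if*

$$
w=\frac{ze^{\rho'\rho T}-x_0}{e^{\rho'\rho T}-1}. \tag{11}
$$

**Proof.** See Appendix B for the remaining checks. ∎

The statement in [5] has $\pi\lambda$ in place of $(\pi\lambda)^d$ in (8), and $\lambda/2$ in place of $\lambda d/2$ in (10). The two versions agree for $d=1$, and Appendix C shows that the changes are necessary for $d\ge2$. The policy (9) and the multiplier (11) are exactly those of [5]. The condition $\rho\ne0$ is implicit there: if $\rho=0$, then (11) is undefined and every control has mean terminal wealth $x_0$.

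Identity (5) also explains the form of the policy. A deviation from the classical portfolio $-\sigma^{-1}\rho Y_t$ is charged quadratically, at the price $a_t$. A quadratic charge balanced against entropy produces a Gaussian. For $\rho\ne0$ the price rises toward maturity, so the variance falls.

## 4 Related Work

The solutions of the exploratory MV problem that we know of go through the HJB equation. Besides [4] and [5], which rely on the verification argument of [1], Li, Wu and Zhang [6] treat several assets with time-dependent coefficients by applying an Euler-Lagrange argument to that equation. Their Theorem 3.1 already contains the correct constant in (8), in a different normalization. The multi-asset solution is also recorded in [7, Appendix A.2]. Bender and Thuan [8] use dynamic programming for a more general model with jumps. For a Bayesian variant, Chen, Yu and Zhao [9] minimize the Hamiltonian by a relative entropy decomposition, and then verify by localization and uniform integrability.

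The ingredients of our proof are classical. Completion of squares is a standard method in stochastic linear-quadratic control [10, Chapter 6], the framework in which [3] solved the classical MV problem. Inequality (4) is the usual way to prove that Gaussians maximize entropy [11].

The principle that an entropy-regularized optimality gap is a relative entropy is also known, and it is the closest precedent for (7). It appears in O'Donoghue [12] for Markov decision processes and in Zhao, Tang and Yao [13, Appendix C.2] for discounted diffusions; see also the performance difference lemma of [14, Lemma 3.2]. Zhu, Gao and Li [15, Appendix B.2] use relative entropy to verify a Gaussian policy in discrete-time linear-quadratic control. These arguments start from a value function supplied by a Bellman, HJB or Riccati equation.

Our contribution is to reach (7) without that input, by taking expectations before optimizing. The nonlinear partial differential equation is replaced by a linear equation for the scalar $m(t)$. The minimizing density is read off from (5), and never has to be substituted into a Hamiltonian. The verification stage disappears, because (7) is an equality for every control. No localization or maximal inequality is needed, since the only stochastic integral is $M$, which is square integrable by the definition of admissibility. The admissibility check and the computation of $w$ are common to both routes, and for the latter we follow [4] and [5].

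## 5 Conclusions

Up to an explicit constant, the exploratory MV cost is $\lambda$ times the expected accumulated relative entropy with respect to one Gaussian feedback policy. This identity follows from the second moment of wealth alone. It proves the optimality theorem of [5] in every dimension and over the full admissible class, and it gives the exact loss of every other control.

## Appendix A. Admissible Control Distributions

As in [5, Appendix B], the class $\mathcal A(s,x)$ is defined by four conditions:

- (i) For each $t\in[s,T]$, $\pi_t$ is almost surely a probability density.
- (ii) The process $\int_E\pi_t(u)\,du$ is progressively measurable for every Borel set $E\subset\mathbb R^d$.
- (iii) The bound (3) holds.
- (iv) The random variable inside the expectation in (2) is integrable.

We always use a version of $\pi_t(u)$ that is jointly measurable in $(t,\omega,u)$. By (ii) and Lebesgue's differentiation theorem, the upper limit of the averages of $\pi_t$ over the dyadic cubes shrinking to $u$ is such a version.

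A feedback control is a deterministic family of densities $\boldsymbol\pi(\cdot\,;t,y)$. It is admissible if, from every $(s,x)$, equation (1) with $\pi_t=\boldsymbol\pi(\cdot\,;t,X_t)$ has a unique strong solution and the control so generated lies in $\mathcal A(s,x)$.

The display defining $V$ in [5] starts the entropy integral at $0$. Since the control is defined only on $[s,T]$, we read that limit as $s$, in agreement with the other definitions there.

## Appendix B. Proof of Theorem 1

We use the following standard result [16, Theorems 5.2.5 and 5.2.9]. Suppose that the coefficients of an SDE on $[s,T]$ are Borel, and are Lipschitz and of linear growth in the state, uniformly in time. Then from each deterministic initial value the SDE has a pathwise unique strong solution, and this solution is bounded in $L^2$.

**Admissibility.** The densities (6) and (9) are the same. Under this density at wealth $y$, the vector $\sigma u$ has mean $-\rho(y-w)$ and covariance $\frac{\lambda}{2a_t}I_d$. The coefficients in (1) are therefore

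$$
b=-k(y-w),\qquad q=k(y-w)^2+\frac{\lambda d}{2a_t},
$$

so the closed-loop equation is (10). Its diffusion coefficient is the Euclidean norm of the vector $\big(\sqrt k\,(y-w),\sqrt{\lambda d/(2a_t)}\big)$. Both coefficients are thus Lipschitz and of linear growth in $y$, uniformly in $t$. From any $(s,x)$ there is a unique strong solution $X^*$, bounded in $L^2$.

The control $\pi^*_t:=\boldsymbol\pi^*(\cdot\,;t,X^*_t,w)$ satisfies (i) by construction, (ii) because $X^*$ is continuous and adapted, and (iii) by the $L^2$ bound. The entropy of a Gaussian depends only on its covariance, so that of $\pi^*_t$ is a continuous deterministic function of $t$. Together with $X^*_T\in L^2$, this gives (iv).

**Optimality and uniqueness.** The last term of (7) is nonnegative by (4), and it is zero for $\pi^*$. Hence $\pi^*$ is optimal, and

$$
V(s,x;w)=a_s(x-w)^2+\int_s^Tc_t\,dt-(w-z)^2.
$$

Integrating the affine function $c_t$ gives (8).

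If $\pi$ is any optimal control, then (7) and (4) force $\pi_t(u)=\boldsymbol\pi^*(u;t,X^\pi_t,w)$ for $du\,dt\,d\mathbb P$-almost every $(u,t,\omega)$. So $X^\pi$ solves (10) from $(s,x)$. Pathwise uniqueness gives $X^\pi=X^*$, and hence $\pi=\pi^*$ almost everywhere.

**The multiplier.** Start from $(0,x_0)$. The stochastic integral in (10) has mean zero by (iii), so $\frac{d}{dt}\mathbb E[X^*_t-w]=-k\,\mathbb E[X^*_t-w]$. Thus

$$
\mathbb E[X^*_T]=w+(x_0-w)e^{-kT}.
$$

For $k>0$, this equals $z$ exactly when (11) holds. ∎

## Appendix C. The Two Corrected Constants

This appendix is not needed for the proof.

The value printed in [5] equals (8) plus $\frac{\lambda(d-1)}2(T-t)\ln(\pi\lambda)$. It is therefore incorrect when $d\ge2$, $t<T$ and $\pi\lambda\ne1$. For a direct check, take $\rho=0$, $\sigma=I_d$ and $x=w=z$. The policy (9) is then $\mathcal N(\cdot\,|\,0,\frac\lambda2I_d)$, and its cost per unit time is

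$$
\frac{\lambda d}{2}-\frac{\lambda d}{2}\big(1+\ln(\pi\lambda)\big)=-\frac{\lambda d}{2}\ln(\pi\lambda).
$$

This agrees with (8), whereas the printed formula gives $-\frac\lambda2\ln(\pi\lambda)$.

In (10), the factor $d$ is the trace of $I_d$. By (5), the wealth generated by (9) satisfies

$$
\mathbb E[(X^*_T-w)^2]=e^{-kT}(x_0-w)^2+\frac{\lambda dT}{2}.
$$

The same second-moment computation for the SDE printed in [5] gives $\lambda T/2$ as the last term. For $d\ge2$, that SDE therefore does not describe the wealth under the policy (9).
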